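# How Long Can You Train in a Random Subspace? The Sharp Critical Dimension of the Projected Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Large neural networks can often be trained inside a random parameter subspace of small dimension $d$. A recent theory explains this by asserting that $d\gtrsim L^3\varepsilon^{-2}\log(NL)$ keeps the Neural Tangent Kernel (NTK) of a wide depth-$L$ network $\varepsilon$-accurate on $N$ examples, up to any fixed time $T$. We show that the factor $L^3$ can be removed and that a dependence on $T$ must be added. For smooth activations, bounded labels and $1\le T\le\varepsilon^{-2}$, dimension of order

$$\varepsilon^{-2}\log N+\varepsilon^{-1}T$$

suffices, with no assumption on the spectrum of the kernel. For sigmoid networks under a global projection, the implied constant is independent of depth. We prove matching lower bounds for sigmoid networks of every fixed depth. Two examples with labels $\pm1$ already force the second term, so the earlier theorem is false in its formal version. For longer horizons we determine the threshold up to a factor $1/\varepsilon$.

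## 1 Introduction

Li et al. (2018) found that a network often trains well when its parameters are confined to a random affine subspace $\theta_0+P\phi$, $\phi\in\mathbb R^d$, with $d$ far below the parameter count. They called the least adequate $d$ the *intrinsic dimension*.

Anonymous (2026) proposed an explanation through the NTK and the Johnson–Lindenstrauss (JL) lemma. Their main theorem (Theorem A.14) concerns layer-wise Gaussian projections. It states that if $d\gtrsim L^3\varepsilon^{-2}\log(NL/\delta)$, then in the infinite-width limit the projected kernel stays $\varepsilon$-close to the NTK on any fixed time interval, with probability $1-\delta$. They ask whether $L^3$ can be improved. Their $\log N$ lower bound concerns abstract vectors, which leaves open whether network gradients attain it.

**Our approach.** The entries of $P$ have variance of order $1/d$. A step $\phi$ therefore moves each weight by about $\|\phi\|/\sqrt d$, however wide the network is, and width alone does not freeze the kernel. The network converges instead to a nonlinear Gaussian field in $\phi$. We study gradient flow on this field, in which $d$ takes over the usual role of the width.

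### 1.1 Our Contributions

We first reduce the factor $L^3$ in the JL term to $L$ when dimensions are split equally among layers, and to an absolute constant for a global projection.

Our main contribution is the cost of training (Theorem 4.1). A perturbation argument bounds the kernel drift by $\sqrt{T/d}$, which calls for $T/\varepsilon^2$ further dimensions. We prove that $T/\varepsilon$ suffice for $T\le\varepsilon^{-2}$. This holds for smooth convex losses, and $N$ may be exponentially large in $d$.

We then show that both terms are necessary for actual networks (Theorem 4.2).

## 2 Related Work

**Neural Tangent Kernel and Infinite-Width Dynamics.** The NTK is due to Jacot et al. (2018). Our Gaussian limit adapts standard arguments for random networks (Matthews et al., 2018; Hanin, 2023). Chizat et al. (2019) and Boix-Adserà & Littwin (2023) bound the linearization error of general smooth models. We use their path-length estimate, and Theorem 4.1(b) applies their perturbative viewpoint to our limit. For full-space training, Dyer & Gur-Ari (2020) and Huang & Yau (2020) improved the drift from $n^{-1/2}$ to $n^{-1}$ in the width $n$. Theorem 4.1(a) is an analogue in $d$, with sharp dependence on time and sample size. The device of comparing with a leave-one-out trajectory comes from nonconvex statistics (Ma et al., 2020).

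**Intrinsic Dimension and Random Subspace Training.** The closest work is Anonymous (2026), whose problem we adopt. Gressmann et al. (2020) studied layer-wise projections empirically. Larsen et al. (2022) and Cheng et al. (2026) analyze when a random subspace meets a low-loss set. That question does not involve the kernel along a trajectory.

**Dimension Reduction.** Malladi et al. (2023) and Li et al. (2026) apply the JL lemma to the NTK at one parameter value. Our Stage I is a block version of this standard estimate. Larsen & Nelson (2017) proved JL optimal for worst-case point sets.

## 3 Background and Preliminaries

We use scalar-output networks of depth $L\ge2$ in the NTK parametrization:

$$z^{1}=W_1^\top x+\beta\,\mathsf b_1,\qquad z^{\ell+1}=n_\ell^{-1/2}W_{\ell+1}^\top\sigma(z^{\ell})+\beta\,\mathsf b_{\ell+1},\qquad f(x;\theta)=z^L .$$

The initial parameters $\theta_0$ are i.i.d. $\mathcal N(0,1)$. The usual factor $n_0^{-1/2}$ is absorbed into $x$, and the inputs satisfy $\|x_i\|\le1$. We always assume that $\sigma\in C^2$ with $\sigma'$ and $\sigma''$ bounded. We call $\sigma$ *smooth* if it has bounded derivatives of every positive order, as sigmoid, tanh, softplus and GELU do. The notation $n\to\infty$ means that all hidden widths diverge while everything else is fixed.

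**The random subspace.** Partition the layers into blocks. Block $b$ receives an independent matrix $P^b$ with $d_b=p_bd$ columns and i.i.d. $\mathcal N(0,1/d_b)$ entries, where $\sum_bp_b=1$. The matrix $P$ is their direct sum and is independent of $\theta_0$. A single block is the *global projection*. One block per layer with $p_b=1/L$ is the *equal split* of Anonymous (2026).

**The kernels.** Let $\nabla_b$ be the gradient in the parameters of block $b$, and put

$$K^b_{ij}=\lim_{n\to\infty}\mathbb E\langle\nabla_bf(x_i;\theta_0),\nabla_bf(x_j;\theta_0)\rangle,\qquad K=\sum_bK^b,\qquad M=\max_iK_{ii}.$$

Lemma A.1 gives existence of the limits and uniform integrability, so $K$ is the usual limiting NTK. We assume $M>0$. The projected kernel is

$$\Theta^P_{ij}(\phi)=\langle\nabla_\phi f(x_i;\theta_0+P\phi),\nabla_\phi f(x_j;\theta_0+P\phi)\rangle.$$

With $M_b=\max_iK^b_{ii}$, the *imbalance* of the allocation is

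$$\mu=\max_b\frac{M_b}{p_bM}\ge1 .$$

It equals $1$ for the global projection and is at most $L$ for the equal split. For inputs of equal norm, the layer-wise choice $d_\ell=\lceil k(M_\ell/M+1/L)\rceil$ with $k\ge L$ gives $d\le3k$ and $\mu\le3$.

### 3.1 Problem Formulation

Training is the gradient flow $\dot\phi=-\nabla_\phi\mathcal L$, $\phi(0)=0$, for

$$\mathcal L=\frac1N\sum_{i=1}^N\psi_i\big(f(x_i;\theta_0+P\phi)\big),\qquad \psi_i\in C^2,\quad\psi_i\ge0,\quad0\le\psi_i''\le1 .$$

This covers the squared and logistic losses. For a summed loss, replace $T$ by $NT$ below. The label scale $Y$ is defined by $Y^2=\frac2N\sum_i\psi_i(0)$. For squared loss this is $\frac1N\sum_iy_i^2$. The distortion up to time $T$ is

$$\mathcal E_T=\sup_{0\le t\le T}\max_{i,j}\big|\Theta^P_{ij}(\phi(t))-K_{ij}\big|.$$

**Definition 3.1 (Critical dimension).** Training is *$(\varepsilon,\delta,T)$-faithful* if $\liminf_{n\to\infty}\mathbb P(\mathcal E_T\le\varepsilon M)\ge1-\delta$. Given $\sigma,\beta,L$ and the blocks with their proportions, $d^*$ is the least $d$ for which this holds on every dataset with at most $N$ points and label scale at most $Y$, in every input dimension.

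Throughout, $C_0,c_0$ denote absolute constants. The constants $C,c$ may change from line to line. They depend only on $\sigma,\beta,L$ and on positive lower bounds for $M$ and $\min_bp_b$.

## 4 A Gaussian Field Approach

In the coordinate $u=\phi/\sqrt d$, the rescaled outputs $f(x_i)/\sqrt d$ converge to Gaussian fields $\Phi_i(u)$, whose derivatives have operator norms of order one. Write $g_i=\nabla\Phi_i(0)$ and $H_i=\nabla^2\Phi_i(0)$. For smooth $\sigma$, the kernel is

$$\Theta_{ij}(u)=\langle g_i,g_j\rangle+\langle g_j,H_iu\rangle+\langle g_i,H_ju\rangle+O(\|u\|^2).\tag{1}$$

### 4.1 Main Result: The Dimension Needed up to Time $T$

**Stage I: initialization.** The errors of different blocks are independent and centered. Adding their variances, instead of their absolute values, replaces $L^3$ by $\mu$.

**Stage II: drift.** For bounded labels, training travels a distance $r\lesssim\sqrt{T/d}$. The linear terms in (1) could be as large as $r$. We show that the trajectory stays almost orthogonal to every vector $H_ig_j$. To do so we remove that vector from the field and prove that the trajectory shifts by only $O(r^2)$. No spectral gap is available for this comparison. We use instead the fact that a combination of outputs with small gradient also has small Hessian.

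**Theorem 4.1 (Main Result).** *Let $\varepsilon,\delta\in(0,1)$ and $T>0$. Put*

$$\Lambda=\log(2N/\delta),\qquad R^2=\min(T,T^2)\,\big(Y^2+\log(2/\delta)\big).$$

*(a) If $\sigma$ is smooth and $T\le\varepsilon^{-2}$, training is $(\varepsilon,\delta,T)$-faithful whenever*

$$d\ \ge\ C_0\,\frac{\mu\Lambda}{\varepsilon^2}+C\,\frac{R^2}{\varepsilon}.$$

*(b) For every $T$, and without smoothness, it suffices that $d\ge\varepsilon^{-2}(C_0\mu\Lambda+CR^2)$. Moreover, for any number $R>0$, this inequality implies*

$$\liminf_{n\to\infty}\mathbb P\Big(\sup_{\|\phi\|\le R}\max_{i,j}|\Theta^P_{ij}(\phi)-K_{ij}|\le\varepsilon M\Big)\ge1-\delta .$$

*(c) If $\sigma$ is smooth, $\|\sigma'\|_\infty<1$ and the projection is global, then $C$ does not depend on $L$.*

The logistic sigmoid satisfies (c) and has $M\ge1/4$ at every depth. Its dimension requirement under a global projection is therefore entirely independent of $L$.

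### 4.2 Matching Lower Bounds and the Critical Dimension

**Theorem 4.2 (Lower Bounds).** *Take the logistic sigmoid, $\beta\in[0,1]$, squared loss, any $L\ge2$ and any blocks. There are $c,\varepsilon_0,\delta_0>0$, depending only on $\beta$, $L$ and a lower bound for $\min_bp_b$, with the following property. For $\varepsilon\le\varepsilon_0$ and $\delta\le\delta_0$, we have $\liminf_n\mathbb P(\mathcal E_T>\varepsilon M)>\delta$ in each of these cases:*

*(a) the inputs are $N\ge2$ orthonormal vectors, and $d\le c\,\varepsilon^{-2}\log(N/\delta)$;*

*(b) the inputs are two unit vectors at a suitable angle of order $\min(1,T^{-1/2})$, the labels are $\pm Y$, and $d\le c\,\varepsilon^{-1}\min(T,T^2)Y^2$.*

Fix such a network and $\delta\le\delta_0$. For $N\ge2$, $Y\ge1$, $\varepsilon\le\varepsilon_0$ and $T\le\varepsilon^{-2}$, the two theorems give

$$\boxed{\ d^*=\Theta\Big(\frac{\log N}{\varepsilon^2}+\frac{\min(T,T^2)\,Y^2}{\varepsilon}\Big).\ }$$

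For larger $T$, they still determine the dependence on $N$, $T$ and $Y$ at fixed $\varepsilon$.

### 4.3 Comparison with the Earlier Theorem

Theorem 4.2(b) refutes Theorem A.14 of Anonymous (2026). Take $N=2$, $Y=1$, and any $d$ meeting their threshold at accuracy $\varepsilon_0/2$ and failure probability $\delta_0$. Then choose $T$ large. The error is in their Lemma A.9, which uses $\|P^{(\ell)}v\|^2\le2$ for a unit vector $v$. That squared norm is approximately the layer's parameter count divided by $d_\ell$, which diverges.

Their informal Theorem 4.2 also allows layer-wise learning rates, and the rates they specify vanish as $n\to\infty$. With such rates and fixed $T$, the path length tends to zero in probability. The second statement of Theorem 4.1(b) then proves their conclusion under their assumption on $\sigma$, with $\mu\log(2N/\delta)$ in place of $L^3\log(NL/\delta)$.

## 5 Conclusion

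A random subspace needs $\varepsilon^{-2}\log N$ dimensions to reproduce the NTK, and $T/\varepsilon$ more to retain it during training. Three questions remain open. For $T>\varepsilon^{-2}$, our bounds differ by a factor $1/\varepsilon$. For layer-wise projections, we have not optimized the depth dependence of the second term. Finally, we give no rate of convergence in the width.

## A Theoretical Analysis: The Upper Bound

### A.1 Notation and Setup

We use Bernstein's inequality, Gaussian concentration and the Sudakov–Fernique inequality in their standard forms (Vershynin, 2018). Unmarked norms are Euclidean or operator norms.

#### A.1.1 The infinite-width field

Put $w=(x,u)$ and $F^{(n)}(w)=f(x;\theta_0+\sqrt d\,Pu)$. For a layer $\ell$ in block $b$, let $\iota_\ell(u)=(1,u^b/\sqrt{p_b})$. Each parameter of that layer is the inner product of $\iota_\ell(u)$ with its own standard Gaussian vector. Define centered Gaussian fields by

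$$\begin{aligned}\mathbb E Z^1(w)Z^1(w')&=\langle\iota_1(u),\iota_1(u')\rangle\,(\langle x,x'\rangle+\beta^2),\\ \mathbb E Z^{\ell+1}(w)Z^{\ell+1}(w')&=\langle\iota_{\ell+1}(u),\iota_{\ell+1}(u')\rangle\,\big(\mathbb E\sigma(Z^\ell(w))\sigma(Z^\ell(w'))+\beta^2\big).\end{aligned}\tag{2}$$

Set $F=Z^L$. The laws of these fields are invariant under orthogonal maps of $x$ and of each $u^b$.

**Lemma A.1 (Gaussian limit).** *Let $\sigma\in C^k$, $k\ge2$, have bounded derivatives of orders $1,\dots,k$. Then $F^{(n)}\to F$ in law in $C^{k-1}_{\rm loc}$. With $r_0=1$, for $0\le j\le k$, unit vectors $v_1,\dots,v_j$ and $q<\infty$,*

$$\sup_{\|x\|\le1,\ \|u\|\le r_0}\|\partial_{v_1}\cdots\partial_{v_j}F^{(n)}(w)\|_{L^q}\le C_{k,q},\tag{3}$$

*uniformly in the widths, $n_0$ and $d$. Under the hypotheses of Theorem 4.1(c), $F$ satisfies (3) with some $r_0>0$ and constants that are all independent of $L$.*

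*Proof.* Given the earlier layers, the coordinates of $z^{\ell+1}(w)$ are independent standard Gaussian linear functionals of $\iota_{\ell+1}(u)\otimes\alpha(w)$. Here $\alpha=(n_\ell^{-1/2}\sigma(z^\ell),\beta)$, or $\alpha=(x,\beta)$ for the first layer. Since $\iota$ is affine,

$$\|\partial_{v_1}\cdots\partial_{v_j}(\iota\otimes\alpha)\|\le\|\iota\|\,\|\partial_{v_1}\cdots\partial_{v_j}\alpha\|+p_b^{-1/2}\sum_{i=1}^j\Big\|\prod_{m\ne i}\partial_{v_m}\alpha\Big\|.\tag{4}$$

The left side is the conditional standard deviation of the corresponding derivative of a coordinate of $z^{\ell+1}$. By the chain rule, Jensen's inequality for the average over neurons, and Hölder's inequality, each moment of the right side is bounded by moments of derivatives of one coordinate of $z^\ell$. Induction gives (3), and likewise on any bounded set.

On a ball, the expected $W^{k,q}$ norm of $F^{(n)}$ is thus bounded in $n$. For $q>n_0+d$ this space embeds compactly in $C^{k-1}$, which gives tightness.

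At finitely many points, the empirical covariance $\langle\alpha(w),\alpha(w')\rangle$ differs from its conditional mean by $O(n_\ell^{-1/2})$ in $L^2$. That mean is a continuous function of the conditional covariance of $z^\ell$. By induction the conditional covariances converge in probability to (2), which identifies the limit.

For the last claim, apply (4) to the Hilbert-valued map $\alpha=(\sigma(Z^\ell),\beta)\in L^2\oplus\mathbb R$. Let $A_j^\ell$ be the supremum of the $L^2$ norms of the $j$th directional derivatives of $Z^\ell$ on the set in (3). These derivatives are Gaussian, so the chain rule and Hölder's inequality give

$$A_j^{\ell+1}\le\sqrt{1+r_0^2}\,\|\sigma'\|_\infty A_j^\ell+\pi_j(A_0^\ell,\dots,A_{j-1}^\ell),$$

where the polynomial $\pi_j$ depends only on $\sigma,\beta,j$. Choose $r_0\le1$ so that the first coefficient is below one, and induct on $j$. □

By (3), moments of derivatives pass to the limit. Until Section A.4 we work with $F$. Put $\Phi_i(u)=F(x_i,u)/\sqrt d$ and $\Theta_{ij}(u)=\langle\nabla\Phi_i(u),\nabla\Phi_j(u)\rangle$. For $\rho\in\mathbb R^N$, write $\Phi_\rho=\sum_i\rho_i\Phi_i$, and similarly for other indexed families. Write $\|\rho\|_K^2=\rho^\top K\rho$. The flow becomes

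$$\dot u=-\nabla\Phi_\rho(u),\qquad\rho_i=\frac{\psi_i'(\sqrt d\,\Phi_i(u))}{N\sqrt d},\qquad u(0)=0,\tag{5}$$

where the gradient is taken with $\rho$ held fixed.

#### A.1.2 Derivatives at the origin

**Lemma A.2 (Gradient and Hessian).** *Use any orthonormal basis adapted to the blocks, and let the coordinates $\alpha,\alpha'$ belong to blocks $b,b'$.*

*(a) The vectors $(g_{i,\alpha})_{i\le N}$ are independent over $\alpha$, with laws $\mathcal N(0,K^b/d_b)$.*

*(b) If $\sigma$ is smooth, then jointly in $i$, the matrices $\sqrt d\,H_i$ have the law of $W_i+\bigoplus_b\tau_{i,b}I_{d_b}$. The $\tau_{i,b}$ are centered Gaussian with variance at most $C$, and are independent of the symmetric matrices $W_i$. The vectors $((W_i)_{\alpha\alpha'})_{i\le N}$, $\alpha\le\alpha'$, are independent with laws $\mathcal N(0,(1+\mathbf 1_{\alpha=\alpha'})Q^{bb'})$. Moreover $Q^{bb'}_{ii}\le C$ and*

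$$\|Q^{bb'}\rho\|_\infty\le C\|\rho\|_K\qquad\text{for all }\rho\in\mathbb R^N.\tag{6}$$

*Proof.* Write $f_i=f(x_i;\theta_0)$. For independent standard Gaussian vectors $G_\alpha$,

$$\partial_\alpha F^{(n)}(x_i,0)=\frac{\langle G_\alpha,\nabla_bf_i\rangle}{\sqrt{p_b}},\qquad\partial_\alpha\partial_{\alpha'}F^{(n)}(x_i,0)=\frac{G_\alpha^\top(\nabla^2_{bb'}f_i)G_{\alpha'}}{\sqrt{p_bp_{b'}}}.$$

Wick's formula gives the stated pattern of second moments. The variable $\tau_{i,b}$ corresponds to $\operatorname{tr}\nabla_{bb}^2f_i/p_b$, and

$$Q^{bb'}_{ij}=\lim\frac{\mathbb E\langle\nabla^2_{bb'}f_i,\nabla^2_{bb'}f_j\rangle_F}{p_bp_{b'}}.$$

All these moments are bounded by (3), and we pass to a subsequence on which they converge. They determine the centered Gaussian limit.

For (6), expand in Hermite polynomials of $\theta_0$. Let $f_{i,m}$ be the component of $f_i$ having degree $m_b$ in each block $b$, and put $k=m_{b'}-\mathbf 1_{b=b'}$. By Cauchy–Schwarz,

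$$\big|\mathbb E\langle\nabla^2_{bb'}f_\rho,\nabla^2_{bb'}f_i\rangle_F\big|=\Big|\sum_mm_bk\,\mathbb E f_{\rho,m}f_{i,m}\Big|\le\Big(\sum_mm_b\,\mathbb Ef_{\rho,m}^2\Big)^{1/2}\Big(\sum_mm_bk^2\,\mathbb Ef_{i,m}^2\Big)^{1/2}.$$

The first sum is $\mathbb E\|\nabla_bf_\rho\|^2$, whose limit is at most $\|\rho\|_K^2$. Since $k^2=k(k-1)+k$, the second sum is

$$\mathbb E\|\nabla^3_{bb'b'}f_i\|_F^2+\mathbb E\|\nabla^2_{bb'}f_i\|_F^2.$$

Each of these terms is at most the second moment of a derivative of $F^{(n)}$ along distinct coordinates. They do not involve $d$, so we may triple every $d_b$ to have enough coordinates. Lemma A.1 then bounds their limits superior by $C$. □

#### A.1.3 Uniform bounds

In the rest of Appendix A we have $\Lambda\le\varepsilon^2d$. Call a bound *likely* if, for each fixed $s$, enlarging its constant makes its failure probability at most $e^{-s\Lambda}$. We use at most $CN^3$ likely bounds. For a suitable constant $s$, they therefore hold together with probability at least $1-\delta/4$.

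**Lemma A.3 (Suprema).** *Let $X$ be a continuous centered Gaussian process on a product of a fixed number of unit balls of $\mathbb R^d$. Suppose $\|X(v)\|_{L^2}\le a/\sqrt d$ and $\|X(v)-X(v')\|_{L^2}\le a\|v-v'\|/\sqrt d$. Then $\sup|X|\le Ca$ is likely.*

*Proof.* Sudakov–Fernique comparison with $a\langle G,v\rangle/\sqrt d$ gives $\mathbb E\sup(\pm X)\le Ca$. Gaussian concentration adds at most $Ca\sqrt{s\Lambda/d}$. □

For smooth $\sigma$, apply this to $\partial_{v_1}\cdots\partial_{v_k}\Phi_i(r_0v_0)$. It is likely that

$$\sup_{\|u\|\le r_0}\|\nabla^k\Phi_i(u)\|\le C,\qquad 1\le k\le4.\tag{7}$$

Next, $|\psi_i'|^2\le2\psi_i$, so $\sqrt{2\psi_i}$ is $1$-Lipschitz. The initial loss therefore satisfies $\sqrt{2\mathcal L_0}\le Y+(\frac1N\sum_iF(x_i,0)^2)^{1/2}$. By Gaussian concentration, with probability at least $1-\delta/4$,

$$\mathcal L_0<C\big(Y^2+\log(2/\delta)\big).\tag{8}$$

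### A.2 Stage I: The Kernel at Initialization

**Lemma A.4 (Block JL bound).** *If $d\ge C_0\mu\varepsilon^{-2}\Lambda$, then $\max_{i,j}|\Theta_{ij}(0)-K_{ij}|\le\varepsilon M/2$ with probability at least $1-\delta/4$.*

*Proof.* By Lemma A.2(a), $\Theta_{ij}(0)-K_{ij}$ is a sum of $d$ independent centered terms. A term in block $b$ has subexponential norm at most an absolute multiple of $(K^b_{ii}K^b_{jj})^{1/2}/d_b\le\mu M/d$. The squares of these quantities sum to $\sum_bK^b_{ii}K^b_{jj}/d_b\le\mu M^2/d$. Bernstein's inequality and a union bound give failure probability at most $2N^2\exp(-c_0\varepsilon^2d/\mu)$. □

### A.3 Stage II: Second-Order Stability of the Kernel

In this section $\sigma$ is smooth, $T\le\varepsilon^{-2}$, and

$$r:=R/\sqrt d\le\eta\sqrt\varepsilon,$$

where $\eta>0$ is a small constant chosen last. The deterministic estimates are made on the event that (8) and all likely bounds hold.

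#### A.3.1 Path length

**Lemma A.5 (Confinement).** *Run (5) with any $C^2$ field that equals $\Phi$ at the origin and whose gradients are bounded by $C$ on $\|u\|\le r_0$. Then*

$$\int_0^T\big(\|\dot u\|+\varepsilon\|\rho\|_1\big)\,dt\le Cr.$$

*Proof.* We have $\dot{\mathcal L}=-d\|\dot u\|^2$ and $|\psi_i'|^2\le2\psi_i$. Hence the flow exists for all time, and

$$\int_0^T\|\dot u\|\,dt\le\sqrt{T\mathcal L_0/d},\qquad\|\rho\|_1\le\sqrt{2\mathcal L_0/d},\qquad\|\dot u\|\le\|\rho\|_1\max_i\|\nabla\Phi_i(u)\|.\tag{9}$$

For $T\ge1$, the first inequality bounds the length by $Cr$. For $T\le1$, the other two do so until the path leaves $\|u\|\le r_0$, and it cannot leave because $Cr<r_0$. Finally, $\varepsilon T\le\min(T,\sqrt T)$ gives $\varepsilon\int\|\rho\|_1\le Cr$. □

Let $\mathcal B$ be the ball of radius $Cr$ that contains these paths.

#### A.3.2 Small gradient implies small Hessian

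Define $\|\rho\|_*=\|\rho\|_K+\varepsilon\|\rho\|_1$.

**Lemma A.6 (Curvature and slope).** *It is likely that, for all $\rho\in\mathbb R^N$ and $u\in\mathcal B$,*

$$\|\nabla^2\Phi_\rho(u)\|\le C\varepsilon^{-1/2}\|\rho\|_*,\tag{10}$$

$$\|\rho\|_*\le C\big(\|\nabla\Phi_\rho(u)\|+\varepsilon\|\rho\|_1\big).\tag{11}$$

*Proof.* Put $Q=\sum_{b,b'}Q^{bb'}$ and $\mathcal S=\{\rho:\|\rho\|_*\le\varepsilon\}$. On $\mathcal S$ we have $\|\rho\|_1\le1$, and (6) gives

$$\|\rho\|_Q^2\le C\|\rho\|_K\|\rho\|_1\le C\varepsilon.$$

For symmetric $S$, Lemma A.2(b) gives $\operatorname{Var}\langle W_\rho,S\rangle_F\le2\|\rho\|_Q^2\|S\|_F^2$. Consider $X(\rho,v)=\langle v,W_\rho v\rangle$ for $\rho\in\mathcal S$ and $\|v\|\le1$. It has variance at most $C\varepsilon$, and

$$\|X(\rho,v)-X(\rho',v')\|_{L^2}^2\le4\|\rho-\rho'\|_Q^2+C\varepsilon\|v-v'\|^2.$$

By Sudakov–Fernique, with $\gamma\sim\mathcal N(0,Q)$,

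$$\mathbb E\sup X\le2\mathbb E\|\gamma\|_\infty+C\sqrt{\varepsilon d}\le C\sqrt\Lambda+C\sqrt{\varepsilon d}\le C\sqrt{\varepsilon d}.$$

Since $\mathcal S$ is symmetric, $\sup X=\sup_{\mathcal S}\|W_\rho\|$. By concentration, both $\sup X\le C\sqrt{\varepsilon d}$ and $\max|\tau_{i,b}|\le C\sqrt\Lambda$ are likely. Hence $\|H_\rho\|\le C\sqrt\varepsilon$ on $\mathcal S$, which is (10) at $u=0$ by homogeneity. By (7), moving to $u\in\mathcal B$ adds at most $Cr\|\rho\|_1\le C\varepsilon^{-1/2}\|\rho\|_*$.

For (11) we use the matrix deviation inequality (Liaw et al., 2017). For a standard Gaussian matrix $\Gamma$ with $m$ rows and a bounded set $\mathcal Z$, with probability at least $1-2e^{-t^2}$,

$$\sup_{z\in\mathcal Z}\big|\|\Gamma z\|-\sqrt m\|z\|\big|\le C_0\Big(\mathbb E\sup_{z\in\mathcal Z}|\langle G,z\rangle|+t\sup_{z\in\mathcal Z}\|z\|\Big).$$

In each block, take $m=d_b$ and $\mathcal Z=\{(K^b)^{1/2}\rho:\|\rho\|_1\le1\}$. By Lemma A.2(a), it is likely that for all $\rho$,

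$$\|\rho\|_K\le\|g_\rho\|+C\sqrt{\Lambda/d}\,\|\rho\|_1\le\|g_\rho\|+C\varepsilon\|\rho\|_1.$$

By (10), $\|g_\rho\|\le\|\nabla\Phi_\rho(u)\|+C\eta\|\rho\|_*$ on $\mathcal B$. Absorbing the last term proves (11). □

#### A.3.3 Leaving out one Hessian column

We use the following observation. Let $\xi$ be centered Gaussian with covariance at most $(C/d)I$, and let $v(t)$ be an independent $C^1$ curve starting at zero. Then it is likely that

$$\sup_{t\le T}|\langle\xi,v(t)\rangle|\le C\varepsilon\int_0^T\|\dot v\|\,dt.\tag{12}$$

Indeed, the left side is at most $\int|\langle\xi,\dot v\rangle|\,dt$. Given $v$, the triangle inequality bounds the subgaussian norm of this integral by $Cd^{-1/2}\int\|\dot v\|\,dt$.

**Lemma A.7 (Near-orthogonality).** *For each $i,j$, outside the failure events of $O(N)$ likely bounds,*

$$\sup_{t\le T}|\langle g_j,H_iu(t)\rangle|\le Cr(r+\varepsilon).$$

*Proof.* **Step 1: the modified field.** The fields $\Phi(u)$ and $\Phi(-u)$ have the same law, so the even and odd parts of $\Phi$ are independent. Condition on the odd part, which determines every $g_j$.

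Fix blocks $b,b'$ with $g_j^b\ne0$, and put $e=g_j^b/\|g_j^b\|$. Let $\Pi$ project onto the vectors in block $b'$ that are orthogonal to $e$. Take an independent $\zeta\sim\mathcal N(0,\Pi/d)$, and define

$$\xi=\Pi H_ie+\zeta,\qquad\Xi=\mathbb E[\Phi^{\rm even}\mid\xi],\qquad\widetilde\Phi=\Phi-\Xi.$$

The noise $\zeta$ prevents division by a small variance. By Gaussian regression, $\widetilde\Phi$ is independent of $\xi$.

The field $\Xi$ is smooth, Gaussian and even. Conditional expectation contracts $L^2$, so (7) is likely for $\Xi$ too. It is also likely that $\|\xi\|\le C$. The reflection $e\mapsto-e$ preserves the law of $\Phi^{\rm even}$, fixes $\Phi(0)$ and negates $\Pi H_ie$. Therefore $\Xi(0)=0$. Lemma A.2(b), in a basis containing $e$, gives

$$\nabla^2\Xi_\rho(0)=\frac{(Q^{bb'}\rho)_i}{1+Q_{ii}^{bb'}}\,(e\xi^\top+\xi e^\top).$$

The first and third derivatives of $\Xi$ vanish at zero. Taylor's theorem, (6) and $r^2\le\varepsilon$ now give, on $\mathcal B$,

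$$\|\nabla\Xi_\rho(u)\|\le Cr\|\rho\|_K+Cr^3\|\rho\|_1\le Cr\|\rho\|_*,\tag{13}$$

$$\|\Xi(u)\|_\infty\le Cr|\langle\xi,u\rangle|+Cr^4.\tag{14}$$

**Step 2: the two trajectories.** Let $(\tilde u,\tilde\rho)$ solve (5) for $\widetilde\Phi$. Lemma A.5 applies to both flows. By (11) and (13),

$$\|\tilde\rho\|_*\le C\big(\|\dot{\tilde u}\|+r\|\tilde\rho\|_*+\varepsilon\|\tilde\rho\|_1\big).$$

We absorb the middle term, and apply (11) directly to $\rho$. Lemma A.5 then yields

$$\int_0^T(\|\rho\|_*+\|\tilde\rho\|_*)\,dt\le Cr.\tag{15}$$

Since $\tilde u$ is independent of $\xi$, (12) and (14) give

$$\sup_{t\le T}|\langle\xi,\tilde u\rangle|\le C\varepsilon r,\qquad\sup_{t\le T}\|\Xi(\tilde u)\|_\infty\le C\varepsilon r^2.\tag{16}$$

**Step 3: comparison.** Put $\Delta=u-\tilde u$. Then

$$\tfrac12\tfrac{d}{dt}\|\Delta\|^2=-\langle\nabla\Phi_\rho(u),\Delta\rangle+\langle\nabla\Phi_{\tilde\rho}(\tilde u),\Delta\rangle-\langle\nabla\Xi_{\tilde\rho}(\tilde u),\Delta\rangle.$$

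By Taylor's theorem and (10), the first two terms sum to at most

$$-\langle\rho-\tilde\rho,\Phi(u)-\Phi(\tilde u)\rangle+C\varepsilon^{-1/2}(\|\rho\|_*+\|\tilde\rho\|_*)\|\Delta\|^2.$$

Since $0\le\psi_k''\le1$, we have $\langle\rho-\tilde\rho,\Phi(u)-\widetilde\Phi(\tilde u)\rangle\ge N\|\rho-\tilde\rho\|^2$. Consequently

$$-\langle\rho-\tilde\rho,\Phi(u)-\Phi(\tilde u)\rangle\le-N\|\rho-\tilde\rho\|^2+\langle\rho-\tilde\rho,\Xi(\tilde u)\rangle\le\tfrac14\|\Xi(\tilde u)\|_\infty^2.$$

Let $\bar\Delta=\sup_{t\le T}\|\Delta\|$. Integrating and using (13), (15) and (16),

$$\bar\Delta^2\le CT\varepsilon^2r^4+C\varepsilon^{-1/2}r\,\bar\Delta^2+Cr^2\bar\Delta.$$

Here $T\varepsilon^2\le1$ and $\varepsilon^{-1/2}r\le\eta$. For small $\eta$ we conclude that $\bar\Delta\le Cr^2$.

**Step 4: conclusion.** The curve $u$ is independent of $\zeta$. By (12), (16) and Step 3,

$$|\langle\Pi H_ie,u\rangle|\le|\langle\xi,\tilde u\rangle|+\|\xi\|\bar\Delta+|\langle\zeta,u\rangle|\le Cr(r+\varepsilon).$$

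Summing over $b'$ accounts for all of $H_ie$ except $\langle e,H_ie\rangle e$. That coefficient is conditionally centered Gaussian with variance at most $C/d$, so it is likely at most $C\varepsilon$ in absolute value. Multiply by $\|g_j^b\|\le C$ and sum over $b$. □

### A.4 Stage III: Proof of Theorem 4.1

*Part (a).* The hypothesis on $d$ gives $\Lambda\le\varepsilon^2d$ and $r\le\eta\sqrt\varepsilon$. By (7), the remainder in (1) is at most $Cr^2$ on $\mathcal B$. Lemma A.7 therefore gives

$$\sup_{t\le T}\max_{i,j}|\Theta_{ij}(u(t))-\Theta_{ij}(0)|\le Cr(r+\varepsilon)\le C\eta\varepsilon\le\varepsilon M/4.$$

With Lemma A.4, the limiting field satisfies $\mathcal E_T<\varepsilon M$ with probability at least $1-\delta$.

The functional $\mathcal E_T$ is continuous on $C^2_{\rm loc}$. Indeed, by (9) the flows of a convergent sequence of fields stay in one ball, and Grönwall's inequality gives their uniform convergence on $[0,T]$. Lemma A.1 and the portmanteau theorem now prove (a).

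*Part (b).* Let $r=R/\sqrt d\le\eta\varepsilon$. Lemma A.1 with $k=2$ shows that $u\mapsto\partial_vF(x_i,u)$ is $C$-Lipschitz into $L^2$ for $\|v\|\le1$. Apply Lemma A.3 to $\partial_v\Phi_i(rv_0)-\partial_v\Phi_i(0)$. It is likely that

$$\sup_{\|u\|\le r}\|\nabla\Phi_i(u)-g_i\|\le Cr.$$

On the event of Lemma A.4, $\|g_i\|^2\le2M$. The distortion on this ball is then at most $\varepsilon M/2+Cr<\varepsilon M$. This strict inequality and (8) define an open set in $C^1_{\rm loc}$. They therefore hold together for the finite networks with limit inferior of probability at least $1-\delta$, which proves the statement on the ball.

For the statement on training, apply this with a large constant multiple of $R$. Inside that ball the squared gradients are at most $2M$. The inequalities (9), which also hold at finite width, then keep the path inside it until time $T$.

*Part (c).* With one block, depth enters the constants only through $r_0$, the lower bound on $M$, and the bounds (3) for finitely many derivatives of $F$. The last claim of Lemma A.1 completes the proof. □

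## B A Dimension Lower Bound at Initialization

In Appendices B and C we assume the setting of Theorem 4.2. Since $\mathcal E_T$ is continuous, the portmanteau theorem lets us work with the limiting field. Let $b_*$ be the block containing the last layer, and write $\Phi(x,u)=F(x,u)/\sqrt d$. Gradients are taken in $u$.

### B.1 The Sigmoid Kernel

**Lemma B.1.** *Let $x,x'$ be unit vectors.*

*(a) We have $\frac14\le K^{b_*}(x,x)\le K(x,x)\le2$, and*

$$K^{b_*}(x,x)+K^{b_*}(x,x')\ge\tfrac14,\qquad K^{b_*}(x,x)-K^{b_*}(x,x')\ge c\|x-x'\|^2.$$

*(b) If every $d_b\ge2$ and $\|u\|\le c$, then $\mathbb E\|\nabla\Phi(x,u)\|^2\ge K(x,x)+c\|u\|^2-C/d$.*

*Proof.* Put $a_\ell=\|\iota_\ell(u)\|^2$ and $q_\ell=\operatorname{Var}Z^\ell(x,u)$. In each block choose a unit vector $v_b\perp u^b$, and set $k_\ell=\sum_bp_b\operatorname{Var}\partial_{v_b}Z^\ell(x,u)$. By reflection symmetry, $\partial_{v_b}Z^\ell(x,u)$ is independent of $Z^\ell(x,u)$.

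With $t_\ell=\tanh^2(Z^\ell/2)$, we have $\mathbb E\sigma(Z^\ell)^2=\mathbb E(1+t_\ell)/4$ and $\sigma'(Z^\ell)=(1-t_\ell)/4$. Equation (2) and its derivative give $q_1=a_1(1+\beta^2)$, $k_1=1+\beta^2$, and

$$q_{\ell+1}=a_{\ell+1}\Big(\beta^2+\mathbb E\frac{1+t_\ell}4\Big),\qquad k_{\ell+1}=\beta^2+\mathbb E\Big[\frac{1+t_\ell}4+a_{\ell+1}k_\ell\frac{(1-t_\ell)^2}{16}\Big].$$

At $u=0$ all $a_\ell$ equal one and $k_L=K(x,x)$. Induction gives $q_\ell,k_\ell\le2$ there.

At that point, the derivative of the last bracket in $t_\ell$ is $\frac14-k_\ell(1-t_\ell)/8$, which is almost surely positive. So $k_{\ell+1}$ has positive partial derivatives in $q_\ell$, $k_\ell$ and $a_{\ell+1}$. Likewise $q_{\ell+1}$ has positive partial derivatives in $q_\ell$ and $a_{\ell+1}$. Thus $\partial k_L/\partial a_\ell>0$ for every $\ell$.

Since $a_\ell\ge1$ and $\sum_\ell(a_\ell-1)\ge\|u\|^2$, we get $k_L\ge K(x,x)+c\|u\|^2$ for small $u$. Block $b$ has $d_b-1$ orthonormal directions perpendicular to $u^b$, all with the same derivative variance. Hence $\mathbb E\|\nabla\Phi\|^2\ge k_L-C/d$, proving (b).

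For the lower bounds in (a) it suffices to consider the last layer, because the other layers contribute positive semidefinite kernels with equal diagonal entries. Its contribution is the covariance of $Z^L(\cdot,0)$, which is nonnegative and has diagonal at least $1/4$.

For centered jointly Gaussian $Z,Z'$ of equal variance at most $2$, integration by parts gives

$$\mathbb E[(\sigma(Z)-\sigma(Z'))(Z-Z')]=\mathbb E\sigma'(Z)\cdot\mathbb E(Z-Z')^2.$$

By Cauchy–Schwarz, $\mathbb E(\sigma(Z)-\sigma(Z'))^2\ge c\,\mathbb E(Z-Z')^2$. Iterating over the layers completes (a). □

### B.2 Proof of Theorem 4.2(a)

Corollary 3 of Zhang & Zhou (2020) gives absolute constants such that, for $m\ge1$ and $0<s<1/2$,

$$\min\big\{\mathbb P(\chi_m^2/m\ge1+s),\ \mathbb P(\chi_m^2/m\le1-s)\big\}\ge c_0e^{-C_0ms^2}.$$

So $\chi_m^2/m$ misses any given interval of length less than $2s$ with at least this probability.

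For orthonormal inputs, $K^{b_*}$ has constant diagonal and constant off-diagonal entries. The vectors $g^{b_*}_{2k-1}-g^{b_*}_{2k}$, $k\le N/2$, are therefore independent. Their squared norms have law $\kappa\chi_m^2/m$, with $m=d_{b_*}\le d$ and $\kappa\ge c$.

If $\mathcal E_T\le\varepsilon M$, then each $\|g_{2k-1}-g_{2k}\|^2$ is within $8\varepsilon$ of its mean. Given the other blocks, this confines each $\chi_m^2/m$ to an interval of length $16\varepsilon/\kappa$. Hence

$$\mathbb P(\mathcal E_T>\varepsilon M)\ge1-\exp\big(-c_0\lfloor N/2\rfloor e^{-Cd\varepsilon^2}\big).$$

If $Cd\varepsilon^2\le\frac12\log(N/\delta)$, the right side is at least $1-\exp(-c_0\sqrt\delta/3)$. This exceeds $\delta$ for small $\delta$. □

The same argument applied to $\|g_1\|^2$ alone shows that, for any unit inputs,

$$d\le\varepsilon^{-2}\quad\Longrightarrow\quad\mathbb P(\mathcal E_T>\varepsilon M)\ge c.\tag{17}$$

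## C A Dimension Lower Bound during Training

We now prove Theorem 4.2(b). Separating two nearby inputs drives $u$ away from the origin. This increases the variance of the weights, and by Lemma B.1(b) it increases the kernel.

By (17), we may assume $d\ge\varepsilon^{-2}$. We will choose $h_0$ small, then $J\ge1$ large, then $\varepsilon_0$ small. The constants $c,C$ in the steps below do not depend on these choices.

**Step 1: the dataset.** Put $h=h_0\min(1,T^{-1/2})$. Take $x_\pm=(\cos h,\pm\sin h)$ with labels $\pm Y$, and define

$$A=\frac{\Phi_++\Phi_-}2,\qquad V=\frac{\Phi_+-\Phi_-}{2h}.$$

The reflection exchanging the inputs fixes $A$ and negates $V$, so these Gaussian fields are independent. The field $V$ is $\frac{\sin h}{h}$ times the average of an input derivative of $\Phi$ over the segment $[x_-,x_+]$. By (3), the directional derivatives of both fields have variance at most $C/d$, uniformly in $h$.

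Apply Lemma A.3, with a constant failure probability, together with Lemmas A.2(a) and B.1(a). With probability at least $0.9$, each $X\in\{A,V\}$ satisfies

$$|X(0)|\le C\varepsilon,\qquad\|\nabla X(0)\|\ge c,\qquad\sup_{\|u\|\le1}\big(\|\nabla X\|+\|\nabla^2X\|\big)\le C.\tag{18}$$

The flow is gradient descent in continuous time on $\frac12A^2+\frac12(hV-Y/\sqrt d)^2$. Set

$$r=\sqrt{J\varepsilon},\qquad t_*=\frac{r\sqrt d}{hY}.$$

If $d\le(h_0^2/J)\,\varepsilon^{-1}\min(T,T^2)Y^2$, then $t_*\le T$ and $h^2t_*\le h_0^2$. In the time variable $s=t/t_*\in[0,1]$, the flow is

$$u'=-t_*A\nabla A+\mathcal V(u),\qquad\mathcal V=(r-h^2t_*V)\nabla V.$$

**Step 2: an independent trajectory.** Let $\tilde u'=\mathcal V(\tilde u)$ with $\tilde u(0)=0$. This curve depends only on $V$.

By (18), $cr\le\|\mathcal V(0)\|\le Cr$. On the unit ball, $\mathcal V$ has Lipschitz constant at most $\gamma=C(r+h_0^2)$, which is small. Hence $\tilde u$ has length at most $Cr$, and its endpoint $w=\tilde u(1)$ satisfies $\|w-\mathcal V(0)\|\le C\gamma r$. In particular $\|w\|\ge cr$.

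Condition on a field $V$ satisfying (18). At each point of the curve, $\nabla A$ is centered Gaussian with covariance at most $(C/d)I$. By the Markov and Chebyshev inequalities, with conditional probability at least $0.9$,

$$\int_0^1|\langle\nabla A,\mathcal V\rangle(\tilde u)|\,ds\le C\varepsilon,\qquad\|\nabla A(w)\|^2\ge k_A(w)-C\varepsilon.\tag{19}$$

Here $k_X$ denotes the deterministic function $v\mapsto\mathbb E\|\nabla X(v)\|^2$. We assume (18) and (19) from now on. Together they have probability at least $0.8$.

**Step 3: the true trajectory follows it.** Stop at time $1$, or earlier if $\|u-\tilde u\|$ reaches $r$. Let $\bar\Delta$ be the maximal distance between the curves until then. On this interval $\|\nabla A(u)\|\ge c$, and

$$\frac d{ds}A(u)=-t_*\|\nabla A(u)\|^2A(u)+\langle\nabla A,\mathcal V\rangle(u).$$

The function $\langle\nabla A,\mathcal V\rangle$ is $C\gamma$-Lipschitz on the unit ball. Integrating the resulting inequality for $|A(u)|$ and using (19),

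$$c\,t_*\int|A(u)|\,ds\le|A(0)|+\int|\langle\nabla A,\mathcal V\rangle(u)|\,ds\le C\varepsilon+C\gamma\bar\Delta.$$

Subtracting the two flow equations now gives

$$\bar\Delta\le Ct_*\int|A(u)|\,ds+\gamma\bar\Delta\le C\varepsilon+C\gamma\bar\Delta.$$

Thus $\bar\Delta\le C\varepsilon<r$. The stopping time is therefore $1$, and the point $u_*$ reached at time $t_*$ satisfies $\|u_*-w\|\le C\varepsilon$.

**Step 4: the kernel has moved.** By independence, $k_A=k_{\Phi_+}-h^2k_V$. The function $k_V$ is even, and by (3) its second directional derivatives are bounded by $C$. Hence $k_V(w)\le k_V(0)+C\|w\|^2$. Lemma B.1(b) gives, for small $h_0$,

$$k_A(w)-k_A(0)\ge(c-Ch_0^2)\|w\|^2-C/d\ge cJ\varepsilon-C\varepsilon.$$

Combining this with (18), (19) and Step 3,

$$\frac14\sum_{i,j\in\{+,-\}}\big(\Theta_{ij}(u_*)-K_{ij}\big)=\|\nabla A(u_*)\|^2-k_A(0)\ge cJ\varepsilon-C\varepsilon.$$

For large $J$, the right side exceeds $2\varepsilon\ge\varepsilon M$. Therefore $\mathbb P(\mathcal E_T>\varepsilon M)\ge0.8$. Taking $\delta_0$ smaller than both $0.8$ and the constant in (17) completes the proof. □
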